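# The Cost of Self-Tuning Leaky V-trace

Claude

*Autonomous unpublished manuscript*

## Abstract

The Self-Tuning Actor-Critic (STAC) of Zahavy et al. (2020) passes importance ratios through a leaky rectifier and tunes the leak by metagradient. We determine how far this design can be improved in a query model. The target policy and the discount $\gamma\ge1/2$ are fixed. A tuner sees a finite MDP only through the exact start value at the critic's fixed point and its derivatives.

When weights may grow up to $B$, the worst-case cost of tuning the leak deterministically to accuracy $\epsilon\to0$ is $(\Lambda+o(1))\log(1/\epsilon)$ queries. We find $\Lambda$ exactly, and it is within $0.29$ of $\log B/(2\pi\arccos\gamma)$. At every accuracy, the leaky rectifier is at least as cheap to tune as any other activation of the ratio that vanishes at zero and spans the same range. Tuning V-trace's truncation level instead costs $\Theta\big(\log B/(\epsilon\sqrt{1-\gamma})\big)$ queries for small $\epsilon$, which is exponentially more. A state-normalized leak, which needs the full behaviour distribution, has an asymptotically optimal cost when ratios are unbounded.

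## 1 Introduction

V-trace (Espeholt et al., 2018) controls off-policy updates by truncating importance ratios. To make this correction suitable for metagradients (Xu et al., 2018), Zahavy et al. (2020) replaced the truncation with a leaky rectifier and identified the resulting fixed point. Their best agent reached a median Atari score of 364%. The score fell to 301% when the truncation level was self-tuned as well, and they suggested nonsmoothness as a cause. Is the leak provably easier to tune than the truncation? Could another activation be easier still?

Earlier theory studies a correction once its hyperparameters have been chosen. Rowland et al. (2020) bound from below a sum of its variance, contraction and bias terms, and Chen et al. (2021) give finite-sample guarantees. Metelli et al. (2021) propose other differentiable weights. Tang et al. (2020) expand the value function in the policy within a radius of order $1/H$, where $H=1/(1-\gamma)$. We know of no earlier lower bound on the cost of tuning an off-policy correction.

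Our results are worst-case statements in the query model of Section 2.

**First,** we find the asymptotic cost of tuning the leak, including its constant (Theorem 1). It grows as $\sqrt H$. A fixed grid attains it, so exact metagradients and adaptivity do not improve the leading term.

**Second,** we compare the leak with its alternatives. **(1)** No activation of the importance ratio that vanishes at zero and spans the same range is cheaper to tune (Theorem 2). **(2)** The truncation level costs order $1/\epsilon$ queries instead of $\log(1/\epsilon)$ (Theorem 3). **(3)** Normalizing the leak in each state gives a bound independent of the size of the ratios, and no rule has an asymptotically better bound of this kind (Theorem 4).

**Finally,** we show that the same constant counts the auxiliary heads needed to represent all leak settings (Theorem 5). We also construct MDPs on which the value swings by a constant amount order $\sqrt H\log B$ times, for $\log B\le H$ (Proposition 6).

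## 2 Background

Fix $\gamma\in[1/2,1)$ and $W>1$. An *instance* consists of a finite MDP with rewards in $[-1,1]$, a start distribution $\nu$, a target policy $\pi$ and a behaviour policy $\mu>0$. The ratios $w(x,a)=\pi(a|x)/\mu(a|x)$ are at most $W$. Action sets may depend on the state, and the number of states is unrestricted.

Suppose TD errors are weighted by $\rho(x,a)\ge0$. Their expectation under $\mu$ vanishes in every state exactly when $V$ solves the Bellman equation of
$$\pi_\rho(a|x)\propto\mu(a|x)\rho(x,a).$$
This gives the fixed points found by Espeholt et al. (2018) and Zahavy et al. (2020). Trace coefficients do not affect them.

**Rules.** A *rule* assigns weights $\rho_\eta(x,a)$ to each metaparameter $\eta$ in a compact convex subset of a Euclidean space. The weights depend only on $\eta$, $a$, $\pi(\cdot|x)$ and $\mu(\cdot|x)$, and are not all zero in any state. They are continuous in $\eta$ and have one-sided directional derivatives. The *curve* of an instance is
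$$v(\eta)=(1-\gamma)\,\mathbb E_{x\sim\nu}V^{\pi_{\rho_\eta}}(x)\in[-1,1].$$
We write $v^\pi$ for the same quantity under $\pi$.

Fix a weight budget $B\in(1,W]$ and put $L=\log B$. A *ratio rule* has $\rho_\eta=f_\eta(w)$, where $f_\eta(0)=0$ and $f_\eta(w)>0$ for $w>0$. We require that its *level*
$$t(\eta)=\log\big(f_\eta(W)/f_\eta(1)\big)$$
has range $[0,L]$. Our two main examples, both parametrized by their level, are
$$\text{leak: }\ f_t(w)=\alpha\min(1,w)+(1-\alpha)w,\quad 1-\alpha=\frac{e^t-1}{W-1};\qquad\quad\text{clip: }\ f_t(w)=\min(e^t,w).$$
Both give V-trace at $t=0$ and, continued to $t=\log W$, importance sampling. The leak is the rule of STAC, which uses $\bar\rho=1$.

**Tuners.** A tuner knows $\gamma$, $W$, the rule and a target $Y\in[-1,1]$. It must return an $\eta$ whose outer loss $|v(\eta)-Y|$ is within $\epsilon$ of the minimum. It learns about the instance only through adaptive queries. Each query returns one exact number: the value of $v$, or a directional derivative of $v$, at a chosen $\eta$. This idealizes both metagradient descent and black-box search, with a fully solved inner problem and no noise.

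Let $Q(\epsilon)$ be the least worst-case number of queries of a deterministic tuner. Let $Q^{\rm rand}(\epsilon)$ be the same for randomized tuners that succeed with probability $2/3$.

When $B<W$, we also consider the *bias problem*, in which the tuner is promised that $Y=v^\pi$. It is then told the true value and must find the least biased setting that the budget allows.

## 3 Self-tuning off-policy corrections

### 3.1 Leaky V-trace

Let $K$ be the complete elliptic integral of the first kind, as a function of the modulus. Define
$$b=2\arccos\gamma,\qquad k=\tanh\frac{\pi L}{4b},\qquad\Lambda=\frac{2K(k)}{\pi K(\sqrt{1-k^2})}.$$
Since $1-\gamma=2\sin^2(b/4)$, we have $\sqrt{8/H}\le b\le\pi/\sqrt H$.

**Theorem 1.** *For the leak,*
$$\lim_{\epsilon\to0}\frac{Q(\epsilon)}{\log(1/\epsilon)}=\Lambda,\qquad\liminf_{\epsilon\to0}\frac{Q^{\rm rand}(\epsilon)}{\log(1/\epsilon)}\ge\frac\Lambda{10},\qquad 0<\Lambda-\frac{\log B}{2\pi\arccos\gamma}<0.29.$$
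*The limit is attained by value queries on a grid that does not depend on the instance. If $B<W$, the same holds for the bias problem.*

The proof shows that every curve is analytic in the strip $|\operatorname{Im}t|<b$. Conversely, a random walk on a finite cycle produces a pole just outside the strip, at any horizontal position. Mixtures of these walks are as hard to optimize as general analytic functions on the strip.

### 3.2 Other activations

**Theorem 2.** *For every ratio rule $f$ and every $\epsilon>0$,*
$$Q_f(\epsilon)\ge Q_{\rm leak}(\epsilon)\qquad\text{and}\qquad Q^{\rm rand}_f(\epsilon)\ge Q^{\rm rand}_{\rm leak}(\epsilon).$$
*If $B<W$, the same holds for the bias problem.*

No constant is lost, and $f$ may have any number of metaparameters. The reason is that every curve of the leak is also a curve of $f$, up to reparametrization. The inequality can be very far from an equality.

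**Theorem 3.** *For the clip and all sufficiently small $\epsilon$,*
$$\frac{\sqrt H\log B}{4000\,\epsilon}\le Q^{\rm rand}(\epsilon)\le Q(\epsilon)\le\frac{\sqrt H\log B}{\epsilon}.$$
*If $B<W$, the same holds for the bias problem.*

### 3.3 A normalized leak

To improve on Theorem 2, we let the rule use more than the ratio. Suppose the actors store $\mu(\cdot|x)$, and let $Z(x)=\sum_a\min(\mu(a|x),\pi(a|x))$. The *normalized leak* has one metaparameter $\beta\in[0,1]$. In state $x$ it applies the leaky rectifier with
$$\alpha(x)=\frac{\beta}{\beta+(1-\beta)Z(x)}.$$
In STAC's sigmoid parametrization, this subtracts $\log Z(x)$ from the logit. The evaluated policy becomes $\beta\pi_{\rm V}+(1-\beta)\pi$, where $\pi_{\rm V}$ is the V-trace policy. The $\alpha$-Retrace of Rowland et al. (2020) uses a similar linear mixture, of $\pi$ and $\mu$.

**Theorem 4.** *Allow all instances, with no bound on the ratios. For the normalized leak,*
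$$\lim_{\epsilon\to0}\frac{Q(\epsilon)}{\log(1/\epsilon)}=\frac1{\operatorname{arccosh}(1/\gamma)}.$$
*For every rule that equals V-trace at one setting and importance sampling at another, the limit inferior is at least this large.*

For $B=W$, the ratio of $\Lambda$ to this constant tends to $\log W/(2\pi)$ as $\gamma\to1$. The guaranteed gain is therefore unbounded, but it appears only for large ratios.

### 3.4 Auxiliary tasks

STACX adds auxiliary heads with self-tuned metaparameters to a shared representation. We consider heads that share $\pi$ and $\gamma$ and differ in their leak. Write $V_t$ for the leak's fixed point at level $t$. Let $D(\epsilon)$ be the least $D$ such that every instance has $D$ state features whose span is within $\epsilon$, in sup-norm, of $(1-\gamma)V_t$ for all $t\in[0,L]$.

**Theorem 5.** *As $\epsilon\to0$, $D(\epsilon)/\log(1/\epsilon)\to\Lambda$. The limit is attained by using as features the $V_t$ on a grid that does not depend on the instance.*

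In the worst case, then, fixed heads are asymptotically as economical as self-tuned heads or any other features. This statement does not use the query model.

## 4 Analysis

Theorem 1 concerns high accuracy. The same number of degrees of freedom is already visible at constant accuracy.

**Proposition 6.** *Every leak curve satisfies $|v'(t)|\le\sqrt{2H}$. Conversely, suppose $L\le H$. For any levels $t_j\in[0,L]$ spaced at least $2000/\sqrt H$ apart and any signs $\chi_j$, some leak curve has $\chi_jv(t_j)\ge1/400$ for all $j$.*

In each state, the evaluated policy moves monotonically from $\pi_{\rm V}$ toward $\pi$. Its value need not do so. For $Y=1$, the outer loss can have order $\sqrt H\log B$ local minima separated by barriers of constant height. The derivative bound shows that this order is maximal.

## 5 Summary

Among ratio rules, the leaky rectifier of STAC is exactly the cheapest to tune, and it is exponentially cheaper than the truncation it replaced. Normalizing the leak removes the dependence on the largest ratio. The $\sqrt H$ dependence cannot be removed by any rule that joins V-trace to importance sampling for arbitrary ratios.

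These results concern tabular fixed points with $\pi$ and $\gamma$ held fixed. The query bounds do not apply to tuners that inspect transitions. Theorem 3 is consistent with the reported Atari ablation, but it does not establish its cause.

## 6 Broader Impact

This work is theoretical. It compares the cost of searching within a family of corrections. A family that is cheap to search need not contain the correction with the best bias or variance.

---

# Supplementary material

## 7 Analysis of the leak

Three known ideas guide this section. Approximation rates for analytic functions are governed by a conformal modulus (see Widom, 1972). Coin-tossing procedures with exponential tails compute analytic functions, and conversely (Nacu and Peres, 2005). Finite-dimensional balls inside a function class give lower bounds for randomized approximation (Kunsch, 2017) and optimization (Krieg, 2026). Lemma 5 is a version of this last principle, which we prove for completeness.

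### 7.1 Upper bound

For the leak, $\mu f_t(w)=m_0+e^tm_1$, where
$$(m_0,m_1)=\begin{cases}(\mu w,\ 0),&w\le1,\\[2pt] \Big(\mu\frac{W-w}{W-1},\ \mu\frac{w-1}{W-1}\Big),&w>1.\end{cases}\tag{1}$$
Write $S_d=\{t\in\mathbb C:|\operatorname{Im}t|<d\}$.

**Lemma 1.** *Let $\pi_t(a|x)\propto m_0(x,a)+e^tm_1(x,a)$ for any $m_0,m_1\ge0$. Then $t\mapsto(1-\gamma)V^{\pi_t}(x)$ extends analytically to $S_b$. For $d<b$, its modulus on $S_d$ is at most $(1-\gamma)/(\cos(d/2)-\gamma)$. On $\mathbb R$ it is Lipschitz with constant $4/b\le\sqrt{2H}$.*

*Proof.* Fix $x$, and let $M_i=\sum_am_i(x,a)$ and $y=\operatorname{Im}t$. Then
$$|M_0+e^tM_1|\ge\operatorname{Re}\big(e^{-iy/2}(M_0+e^tM_1)\big)=\cos(y/2)\,(M_0+|e^t|M_1).$$
So on $S_d$ we have $\sum_a|\pi_t(a|x)|\le s:=1/\cos(d/2)<1/\gamma$. The series $(1-\gamma)\sum_j(\gamma P_{\pi_t})^jr_{\pi_t}$ therefore converges uniformly and is bounded by $(1-\gamma)s/(1-\gamma s)$, as claimed.

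For $d=b/2$, put $c=\cos(b/4)$, so that $\gamma=2c^2-1$. The bound equals $2(1+c)/(1+2c)\le2$. Cauchy's estimate on discs of radius $b/2$ gives the Lipschitz constant. ∎

Let $\mathcal E_\kappa=\{z:|z-1|+|z+1|<2\cosh\kappa\}$. We use three classical facts.

- **(F1)** If $g$ is analytic on $\mathcal E_\kappa$ and $|g|\le M$, its interpolant in $n+1$ Chebyshev points has error at most $4Me^{-\kappa n}/(e^\kappa-1)$ on $[-1,1]$ (Trefethen, 2013, Theorem 8.2).
- **(F2)** A polynomial of degree at most $N$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{\kappa N}$ on $\mathcal E_\kappa$ (Bernstein's inequality).
- **(F3)** The unit disc minus $[0,r]$ is conformally equivalent to the annulus $1<|z|<e^{\mathfrak m(r)}$, where $\mathfrak m(r)=\pi K(\sqrt{1-r^2})/(2K(r))$. The function $\mathfrak m$ is continuous and strictly decreasing. It satisfies $\mathfrak m(r)\,\mathfrak m\big(\frac{1-r}{1+r}\big)=\pi^2/2$ and $\log(1/r)<\mathfrak m(r)<\log(4/r)$ (Anderson et al., 1997, Chapter 5).

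Put $\kappa(d)=\mathfrak m(\tanh(\pi L/4d))$. This is continuous in $d$, and $\Lambda=1/\kappa(b)$. By (F3), $\Lambda=2\pi^{-2}\,\mathfrak m(e^{-\pi L/2b})$. Hence
$$0<\Lambda-\frac L{\pi b}<\frac{2\log4}{\pi^2}<0.29,$$
which is the estimate in Theorem 1.

**Lemma 2.** *There is a conformal bijection $\psi_d:S_d\to\mathcal E_{\kappa(d)}$ that is real and increasing on $\mathbb R$ and maps $[0,L]$ onto $[-1,1]$.*

*Proof.* The map $t\mapsto\tanh(\pi t/4d)$ sends $S_d$ onto the disc and $[0,L]$ onto $[0,r]$, where $\mathfrak m(r)=\kappa(d)$. Take the Riemann map of $\mathcal E_{\kappa(d)}$ that sends $-1$ to $0$ with positive derivative. By symmetry it is real and increasing on the real axis, so it sends $[-1,1]$ onto some $[0,r']$.

The map $(z+z^{-1})/2$ identifies the annulus $1<|z|<e^{\kappa(d)}$ with $\mathcal E_{\kappa(d)}\setminus[-1,1]$. Thus $\mathfrak m(r')=\kappa(d)$, and $r'=r$. Compose the first map with the inverse of the Riemann map. ∎

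*Proof of the upper bounds in Theorems 1 and 5.* Fix $d<b$ and evaluate at the preimages under $\psi_d$ of $n+1$ Chebyshev points. By Lemma 1 and (F1), $n=\log(1/\epsilon)/\kappa(d)+O(1)$ suffices to recover $v$ within $\epsilon/2$ on $[0,L]$, uniformly over instances. The tuner minimizes the outer loss of the interpolant.

The same interpolation weights work in every state. So each $(1-\gamma)V_t$ is within $\epsilon$ of the span of the fixed points on the grid. Now let $d\uparrow b$. ∎

### 7.2 Hard instances

Let $\sigma(u)=1/(1+e^{-u})$. A *coin of ratio $w\ge1$ and offset $s\in\mathbb R$* is a state with actions heads, tails and null, where
$$\pi=(q,\,1-q,\,0),\qquad\mu=(q/w,\,1-q,\,q-q/w),\qquad e^s=w(1-q)/q.$$
The null action is a self-loop, and is omitted if $w=1$. Under a ratio rule it has probability zero, and heads has probability $\sigma(\log(f(w)/f(1))-s)$. For $w=W$ this is $\sigma(t-s)$.

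For any rule, the set of curves is convex and symmetric and contains the constants in $[-1,1]$. To see this, take disjoint unions with mixed start distributions, negate the rewards, or use constant rewards.

Let $\mathcal C$ be the set of leak curves, extended to $t\in\mathbb R$ by Lemma 1. Let $\overline{\mathcal C}$ be its closure under locally uniform convergence. For every instance, $v(\log W)=v^\pi$.

**Lemma 3.** *Fix a pair of action distributions for which the rule gives heads probability $p=p(\eta)$ and tails probability $1-p$. Let $\zeta,c\in\mathbb C$ satisfy $|\zeta|+|1-\zeta|>1/\gamma$ and $|c|\le(1-\gamma)/2$. Then $\operatorname{Re}\frac c{\zeta-p}$ is the curve of an instance that uses this pair in every state.*

*Proof.* Let $R=|\zeta|+|1-\zeta|$ and
$$\xi_1=\frac{\bar\zeta}{\gamma R|\zeta|},\qquad\xi_0=\frac{1-\bar\zeta}{\gamma R|1-\zeta|}.$$
Both have modulus $1/(\gamma R)<1$. So they lie in the convex hull of the $M$-th roots of unity for some $M$. Take these roots as the states and start at $1$. Heads multiplies the state by an independent random root with mean $\xi_1$, and tails by one with mean $\xi_0$. Then $\mathbb Ex_j=(p\xi_1+(1-p)\xi_0)^j$.

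Since $\gamma(\zeta\xi_1+(1-\zeta)\xi_0)=1$, we have
$$1-\gamma\big(p\xi_1+(1-p)\xi_0\big)=\gamma(\xi_1-\xi_0)(\zeta-p).$$
Give state $x$ the reward $\operatorname{Re}(c'x)$, where $c'=c\gamma(\xi_1-\xi_0)/(1-\gamma)$ has modulus at most $1$. Summing the geometric series gives the stated curve. ∎

**Lemma 4.** *For each $d\in(b,\pi)$ there is $c_0>0$ with the following property. If $G$ is analytic near $\overline{S_d}$, real on $\mathbb R$ and bounded by $1$ on $\overline{S_d}$, then $c_0e^{-t^2}G(t)\in\overline{\mathcal C}$.*

*Proof.* The point $\zeta=\sigma(id)$ satisfies $|\zeta|+|1-\zeta|=1/\cos(d/2)>1/\gamma$. Direct calculation gives
$$\frac1{\zeta-\sigma(t-s)}=\frac{4\cos^2(d/2)}{1-e^{t-s-id}}-(1+e^{id}).$$
Apply Lemma 3 to a coin of ratio $W$ and offset $s$, and average with a constant curve. This yields $c_1>0$, independent of $s$, such that
$$\operatorname{Re}\frac c{1-e^{t-s-id}}\in\mathcal C\qquad\text{for all }s\in\mathbb R\text{ and }|c|\le c_1.\tag{2}$$

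Let $F(z)=e^{-z^2}G(z)$. For real $t$, the function $z\mapsto1/(1-e^{t-z})$ has one pole in $\overline{S_d}$, at $z=t$, with residue $1$. It is bounded on $\overline{S_d}$ away from that pole. Integrating around the strip and using $F(\bar z)=\overline{F(z)}$ gives
$$F(t)=\int_{\mathbb R}\operatorname{Re}\frac{iF(s+id)/\pi}{1-e^{t-s-id}}\,ds.$$
Moreover, $\int|F(s+id)|\,ds/\pi\le e^{d^2}/\sqrt\pi$. Take $c_0=c_1e^{-d^2}$. Sufficiently fine finite Riemann sums for $c_0F$ are then convex combinations of the curves (2), and they converge locally uniformly. ∎

### 7.3 Lower bound

An *$(N,\delta)$-frame* consists of curves $F_1,\dots,F_N$ and settings $\eta_1,\dots,\eta_N$ with
$$|F_j(\eta_l)-\delta\mathbf 1_{j=l}|\le\delta/(4N)\qquad\text{for all }j,l.$$
Below, $\|\cdot\|$ is the sup-norm over the allowed settings.

**Lemma 5.** *Let $E$ be an $M$-dimensional subspace of the span of an $(N,\delta)$-frame. Put $\varrho=\delta/(2N)$ and let $\epsilon\le\delta/(40N^2)$. The span has dimension $N$, and every $F\in E$ with $\|F\|\le\varrho$ is a curve. Maximizing all such $F$ to accuracy $\epsilon$ takes at least $M-1$ deterministic queries. For $M$ above an absolute constant, it takes more than $M/10$ randomized queries.*

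*Proof.* Evaluate $F=\sum_ja_jF_j$ at the $\eta_l$ for which $|a_l|$ is largest. This gives $\|F\|\ge\frac34\delta\max_j|a_j|$, so the $F_j$ are independent. If $\|F\|\le\varrho$, then $\sum_j|a_j|\le1$, and $F$ is a curve. Every query is a linear functional on $E$.

*Deterministic tuners.* Answer at most $M-2$ queries with zero, and let $\hat\eta$ be the output. Some nonzero $F\in E$ is consistent with these answers and has $F(\hat\eta)=0$. Choose its scale and sign so that $\max F=\|F\|=\varrho$. The tuner's error on $F$ is $\varrho>\epsilon$.

*Randomized tuners.* Draw $X\in E$ with density proportional to $e^{-\|X\|}$, and put $F=\varrho X/(2M)$. The norm $\|X\|$ has the Gamma$(M)$ law. So with probability $1-o(1)$ we have $\|X\|\le1.01M$, and then $F$ is a curve. By fixing the tuner's random seed, it suffices to show that any deterministic strategy with at most $M/10$ queries succeeds with probability at most $0.64+o(1)$.

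Add a query for the value at the output $\hat\eta$. Given all the answers, $X$ has density proportional to $e^{-\|X\|}$ on an affine subspace $A$ of dimension $n\ge0.89M$. This follows by conditioning on one linear functional at a time. On $A$, the number $m=|X(\hat\eta)|$ is constant, and $\|X\|\ge m$.

Let $g(R)=\operatorname{vol}_n\{X\in A:\|X\|\le R\}$. Then $g(R)/R^n$ is the volume of the section of the unit ball by $A/R$. By Brunn's concavity theorem and the symmetry of the ball, this is nondecreasing in $R$. With $u=m+0.1$, we obtain
$$\Pr\big(\|X\|\le u\mid A\big)\le\frac{e^{-m}g(u)}{\int_0^\infty g(R)e^{-R}\,dR}\le\frac{e^{0.1}}{\int_0^\infty(1+s/u)^ne^{-s}\,ds}.$$
If $m\le1.01M$, then $(1+s/u)^n\ge\big(1+s/(1.01M+0.1)\big)^{0.89M}$, whose limit is at least $e^{0.88s}$. By Fatou's lemma, the last integral exceeds $8$ for large $M$. The conditional probability is then below $0.14$.

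Success requires $X(\hat\eta)\ge\max X-0.1$. It therefore implies one of three events:

1. $\max X<\|X\|$, which has probability at most $1/2$ by symmetry.
2. $\|X\|>1.01M$, which has probability $o(1)$.
3. $m\le1.01M$ and $\|X\|\le u$, which has probability at most $0.14$.

The total is at most $0.64+o(1)<2/3$. ∎

*Proof of the lower bounds in Theorem 1.* Fix $b<d'<d<\pi$, and write $\psi=\psi_d$ and $\kappa=\kappa(d)$. By (F2) and Lemma 4 applied to $d'$,
$$c_0e^{-\kappa N}e^{-t^2}P(\psi(t))\in\overline{\mathcal C}\tag{3}$$
for every real polynomial $P$ of degree at most $N$ with $|P|\le1$ on $[-1,1]$.

Choose $z_1,\dots,z_N\in[-1,1]$ to maximize the absolute Vandermonde determinant. By maximality, their Lagrange polynomials $P_j$ are bounded by $1$ on $[-1,1]$. Put $t_j=\psi^{-1}(z_j)$ and $\delta=c_0e^{-L^2-\kappa N}$. By (3), the functions $\delta e^{t_j^2-t^2}P_j(\psi(t))$ lie in $\overline{\mathcal C}$. Curves sufficiently close to them form an $(N,\delta)$-frame.

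Let $\epsilon_0=\delta/(40N^2)$, and take the largest $N$ with $\epsilon\le\epsilon_0/4$. Then $N\sim\log(1/\epsilon)/\kappa$. For $Y=1$, minimizing the outer loss means maximizing the curve. Apply Lemma 5 with $M=N$ and let $d\downarrow b$.

*The bias problem.* If $B<W$, then $\psi(\log W)>1$. So the Chebyshev polynomial $T_N$ grows exponentially in $N$ at that point. By (3), the function $\frac{\epsilon_0}8e^{-t^2}T_N(\psi(t))$ lies in $\overline{\mathcal C}$. For large $N$ there is therefore a curve $F_0$ with
$$\|F_0\|\le\epsilon_0/4\qquad\text{and}\qquad F_0(\log W)\ge\delta.$$
Let $E$ be an $(N-1)$-dimensional subspace of the frame's span on which $F(\log W)=0$. Consider the curves $v=(F+F_0)/2$ with $F\in E$ and $\|F\|\le\varrho$. They all have the same true value $Y=F_0(\log W)/2$, and they satisfy $v\le Y$ on $[0,L]$.

A query to $v$ can be answered with one query to $F$. An $\epsilon$-minimizer of the bias maximizes $F$ to accuracy $2\epsilon+\epsilon_0/2\le\epsilon_0$. Lemma 5 with $M=N-1$ completes the proof. ∎

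*Proof of the lower bound in Theorem 5.* Take the disjoint union of the $N$ instances of the frame, and let $\nu_j$ be their start distributions. Suppose that $u_l$ lies in the span of $D$ features and is within $\epsilon$ of $(1-\gamma)V_{t_l}$. The matrix $(\nu_j^\top u_l)_{j,l}$ has rank at most $D$. It differs from $\delta I$ by at most $\epsilon+\delta/(4N)<\delta/N$ in each entry, so it is invertible. Thus $D\ge N$. Let $d\downarrow b$. ∎

## 8 Analysis of other rules

*Proof of Theorem 2.* Given an instance $I$, build $I'$ by splitting each action into three copies with the same reward and transition law. With $m_0,m_1$ from (1), assign the copies the following probabilities.

| Ratio | Behaviour | Target |
|---|---|---|
| $0$ | $\mu-m_0-m_1$ | $0$ |
| $1$ | $m_0$ | $m_0$ |
| $W$ | $m_1$ | $Wm_1$ |

Discard copies with behaviour probability zero. By (1), $m_0+m_1\le\mu$ and $m_0+Wm_1=\pi$. So $I'$ is an instance with the same $v^\pi$ as $I$.

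Under $f_\eta$, the copies have total weighted mass $f_\eta(1)(m_0+e^{t(\eta)}m_1)$. Hence
$$v_{I'}^{f}(\eta)=v_I^{\rm leak}(t(\eta)).$$
To tune the leak on $I$, run a tuner for $f$ on $I'$. By the chain rule, each of its queries can be answered with one query to the leak curve. If it outputs $\hat\eta$, return $t(\hat\eta)$. Since $t(\cdot)$ has range $[0,L]$, the two problems have the same minimum, and the two outputs have the same error. ∎

*Proof of Theorem 3.* **Upper bound.** Between consecutive values of $\log w(x,a)$, the clipped policy has the form in Lemma 1. The curve is continuous, so it is $(4/b)$-Lipschitz on $[0,L]$. Divide $[0,L]$ into $\lceil2L/(b\epsilon)\rceil$ equal intervals, query their midpoints and return the best one. The bound follows because $2/b\le\sqrt{H/2}$.

**Lower bound.** Let $n=2j+1$ be the largest odd integer not exceeding $H$. Toss a coin of ratio $e^c$ and offset $s$ a total of $n$ times, with zero reward. Then enter an absorbing state with reward $\pm1$ according to the majority. The clip curve is $G(\min(t,c)-s)$, where
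$$G'(u)=\tfrac12\gamma^n\,n\,4^{-j}\binom{2j}{j}\cosh(u/2)^{-(n+1)}.$$
We have $\gamma^n\ge1/4$, $n\ge H/3$, $4^{-j}\binom{2j}j\ge1/\sqrt{2n}$ and $\cosh x\le e^{x^2/2}$. Therefore $G'(u)\ge\sqrt H/32$ for $|u|\le1/\sqrt H$.

Let $\epsilon\le1/1024$, and put $h=1024\,\epsilon/\sqrt H$ and $A=(G(h)-G(0))/8$. Then $A\ge4\epsilon$. Choose $h'\in(0,h)$ with $2G(h')=G(0)+G(h)$. For $[s,s+h]\subset[0,L]$, the function
$$\Phi_s(t)=\tfrac14\Big[2G\big(\min(t-s,h')\big)-G\big(\min(t-s,0)\big)-G\big(\min(t-s,h)\big)\Big]$$
is a clip curve. It vanishes outside $(s,s+h)$ and has maximum $A$.

Take $J=\lfloor L/h\rfloor$ adjacent intervals, the curves $\Phi_s/2$, and $Y=1$. A successful output must lie in the correct interval. Fix the random seed of a tuner with $q$ queries, and run it on all-zero answers. Its queries and output meet at most $2(q+1)$ of the closed intervals. For every other interval, the run is the same and the tuner fails. Averaging over seeds gives $2(q+1)/J\ge2/3$. So $q\ge J/3-1$, which proves the bound for small $\epsilon$.

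For the bias problem, take $\epsilon$ small enough that $L+h\le\log W$. The clip curve
$$\Phi_*(t)=\tfrac12\Big[G\big(\min(t-L,h)\big)-G\big(\min(t-L,0)\big)\Big]$$
vanishes on $[0,L]$ and equals $4A$ at $t=\log W$. The curves $(\Phi_s+\Phi_*)/2$ agree with the previous ones on $[0,L]$. They all have $v^\pi=2A$, which exceeds their maximum there. The same argument applies. ∎

*Proof of Theorem 4.* Let $\kappa_0=\operatorname{arccosh}(1/\gamma)$.

**Upper bound.** The weighted mass in state $x$ is $\alpha(x)Z(x)\pi_{\rm V}+(1-\alpha(x))\pi$. It is proportional to $\beta\pi_{\rm V}+(1-\beta)\pi$. For complex $\beta$ with $2\beta-1\in\mathcal E_\kappa$, this mixture has $\ell_1$-norm at most $|\beta|+|1-\beta|<\cosh\kappa$. If $\kappa<\kappa_0$, the series in Lemma 1 shows that the curve is analytic there, with a bound independent of the instance. Apply (F1) and let $\kappa\uparrow\kappa_0$.

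**Lower bound.** Fix $\kappa>\kappa'>\kappa_0$, and let $\Gamma=\{\zeta:|\zeta|+|1-\zeta|=\cosh\kappa'\}$. Choose $p_0\in(0,1/2)$ so small that $\ell(p)=(2p-1)/(1-2p_0)$ maps $\Gamma$ into $\mathcal E_\kappa$.

Use two-action states in which heads has target probability $1-p_0$ and behaviour probability $p_0^2/(1-p_0)$. V-trace gives heads probability $p_0$, and importance sampling gives $1-p_0$. By continuity, the rule's heads probability $p(\eta)$ takes every value in between.

For the polynomials $P_j$ of Section 7.3 and $p\in[0,1]$, Cauchy's formula gives
$$P_j(\ell(p))=\operatorname{Re}\frac1{2\pi i}\oint_\Gamma\frac{P_j(\ell(\zeta))}{\zeta-p}\,d\zeta.$$
By (F2), the numerator is bounded by $e^{\kappa N}$. Lemma 3 and Riemann sums now show that $ce^{-\kappa N}P_j(\ell(p(\eta)))$ is a uniform limit of curves, for some $c>0$ independent of $N$. Choosing $\eta_j$ with $\ell(p(\eta_j))=z_j$ gives an $(N,ce^{-\kappa N})$-frame. Apply Lemma 5 with $Y=1$, and let $\kappa\downarrow\kappa_0$. ∎

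## 9 Oscillation at constant scale

*Proof of Proposition 6.* The derivative bound is in Lemma 1. For the converse, we build an MDP that estimates $t$ using coins of ratio $W$. Its state records the outcomes so far, and its rewards are zero until absorption.

First toss coins with offsets $0,1,\dots,\lceil L\rceil$. Let $\hat s$ be the first offset that shows tails, or the last offset if none does. At offset $s$, tails has probability at most $e^{s-t}$ and heads has probability at most $e^{t-s}$. Thus
$$\Pr(\hat s<t-5)\le\frac{e^{-5}}{1-e^{-1}},\qquad\Pr(\hat s>t+6)\le e^{-5}.$$
So $|\hat s-t|\le6$ with probability at least $0.98$.

Next toss the coin with offset $\hat s$ another $\lceil H\rceil$ times, and let $\hat p$ be the frequency of heads. By Chebyshev's inequality, $|\hat p-\sigma(t-\hat s)|\le2/\sqrt H$ with probability at least $15/16$. Let $\hat t$ minimize $|\sigma(\hat t-\hat s)-\hat p|$ over $[\hat s-6,\hat s+6]$. With probability at least $0.9$, both events hold, and then
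$$|\hat t-t|\le\frac2{\sigma'(6)\sqrt H}<\frac{1000}{\sqrt H}.$$

Finally, enter an absorbing state with reward $\chi_j$, where $t_j$ is the level nearest to $\hat t$. Absorption occurs at the fixed time $T=\lceil L\rceil+1+\lceil H\rceil\le4H$. Since $\gamma^H\ge1/4$,
$$\chi_jv(t_j)\ge0.8\,\gamma^T\ge0.8/256>1/400.\qquad∎$$
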